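# Sharp Risk Bounds for the Generalized Bayes Estimator in Restricted Location-Scale Families

Claude

*Autonomous unpublished manuscript*

Kubokawa (2004) showed that the best equivariant estimator of a location parameter $\mu$ remains minimax, under invariant squared error loss, when $\mu-c_0\sigma$ and the scale $\sigma$ are bounded below, where $c_0\ge0$ is known. This paper determines how far from minimax the generalized Bayes estimator against the truncated right Haar prior can be. If only one of the two bounds is imposed, its risk is at most twice the minimax risk in every family whose best equivariant estimator exists and has finite risk. For the bound on $\mu-c_0\sigma$, the constant $2$ is best possible, even for random samples of any fixed size $n\ge3$. If both bounds are imposed, then for every $n\ge2$ there is a compactly supported population for which the risk is unbounded. For normal samples with a bound on $\mu-c_0\sigma$, the estimator is minimax if and only if no positive lower bound is imposed on $\sigma$.

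*Key words and phrases:* Generalized Bayes estimator, location-scale family, maximal inequality, minimaxity, restricted parameter, right Haar measure.

## 1. Introduction

A standard way of using a restriction on a parameter is to truncate the noninformative prior to the restricted space. For a location parameter with a lower bound, Katz (1961) and Farrell (1964) proved that this yields a minimax estimator. Under squared error loss, no condition on the shape of the density is needed; see Marchand and Strawderman (2005) and Kubokawa (2004). We ask what remains of this distribution-free guarantee when the scale is unknown.

Let $\boldsymbol X=\mu+\sigma\boldsymbol Z$, where $\boldsymbol Z=(Z_1,\dots,Z_n)$ has a known density $f$ and $n\ge2$. The coordinates may be dependent. The risk of an estimator is $R(\mu,\sigma;\hat\mu)=E[(\hat\mu-\mu)^2/\sigma^2]$, and the parameter space is that of Kubokawa (2004),

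$$
C=\{(\mu,\sigma)\mid \mu>c_0\sigma+a_0,\ \sigma>b_0\},\qquad c_0\ge0,\quad b_0\ge0,\quad -\infty\le a_0<\infty. \tag{1.1}
$$

Two situations have to be distinguished.

**[1] One bound.** Either $a_0>-\infty$ and $b_0=0$, or $a_0=-\infty$ and $b_0>0$.

**[2] Two bounds.** Both $a_0>-\infty$ and $b_0>0$. Then $C$ has a corner at $(a_0+c_0b_0,b_0)$.

The generalized Bayes estimator against the right Haar measure $d\mu\,d\sigma/\sigma$ on $C$ is

$$
\hat\mu^C=\int_C a\,b^{-n-3}f\Big(\frac{\boldsymbol X-a}{b}\Big)da\,db\Big/\int_C b^{-n-3}f\Big(\frac{\boldsymbol X-a}{b}\Big)da\,db. \tag{1.2}
$$

Integrating over the whole half-plane $b>0$ instead gives the best equivariant estimator $\hat\mu^U$. We assume throughout that the integrals defining $\hat\mu^U$ converge absolutely almost everywhere, and that its constant risk $R_0$ is finite. By Theorem 3.1 of Kubokawa (2004), the minimax risk on $C$ equals $R_0$. Marchand and Strawderman (2012) give a general form of this fact.

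Less is known about $\hat\mu^C$. Kubokawa (2004, Section 3.2) sought a class of minimax estimators on $C$ containing generalized Bayes estimators. He remarked that the general problem may be too difficult, and solved it for normal samples with $b_0=c_0=0$. The closest later work is that of Jafari Jozani, Marchand and Strawderman (2014). They keep $b_0=c_0=0$ and extend the result to other losses, to other powers of $\sigma$ in the prior, and to spherically symmetric densities with a monotone likelihood ratio in the scale. Kubokawa (2005) treats a two-sided bound on $\mu/\sigma$. We know of no published risk bound for $\hat\mu^C$ which holds for all $f$.

Section 2 gives the best such bound. In case [1] we prove that $R(\mu,\sigma;\hat\mu^C)\le2R_0$. When $a_0>-\infty$ and $n\ge3$, two constructions then show that

$$
\sup_f\ \sup_{(\mu,\sigma)\in C}\frac{R(\mu,\sigma;\hat\mu^C)}{R_0}=
\begin{cases}2&\text{if } b_0=0,\\ \infty&\text{if } b_0>0,\end{cases} \tag{1.3}
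$$

whether $f$ ranges over all joint densities satisfying our assumption or only over those of random samples. The corresponding value for a known scale is $1$. In case [2] we find a single population with unbounded risk, although either bound used alone would keep the risk at most $2R_0$.

Section 3 treats normal samples with $a_0>-\infty$. We extend Kubokawa's class of minimax estimators to every $c_0\ge0$, and show that it contains $\hat\mu^C$ when $b_0=0$. When $b_0>0$, no prior on $C$ which is uniform in $\mu$ gives a minimax estimator.

Two constants are left undetermined. For $n=2$, $a_0>-\infty$ and $b_0=0$, we show only that the supremum in (1.3) lies between $5/3$ and $2$. We also do not claim that $2$ is sharp when $\sigma$ alone is bounded.

## 2. Estimation in the General Location-Scale Family

### 2.1. An upper bound under one restriction

We first express the error of $\hat\mu^C$ through a truncated mean. For $\boldsymbol z\in\mathbb R^n$ with coordinates not all equal, put

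$$
t=\max_i z_i,\qquad v=\max_i z_i-\min_i z_i,\qquad \boldsymbol y=(\boldsymbol z-t)/v,\qquad u=t/v.
$$

The configuration $\boldsymbol y$ ranges over $n(n-1)$ unit cubes of dimension $n-2$, indexed by the positions of the largest and smallest coordinates. Let $\nu$ be Lebesgue measure on these cubes, or counting measure if $n=2$. Then $d\boldsymbol z=v^{n-2}dt\,dv\,\nu(d\boldsymbol y)$. Define

$$
Q_{\boldsymbol y}(dt,dv)=v^nf(t+v\boldsymbol y)\,dt\,dv,\qquad v>0.
$$

When $t,v,\boldsymbol y$ are computed from $\boldsymbol Z$, we have, for every $h\ge0$,

$$
E[v^2h(t,v,\boldsymbol y)]=\iint h\,dQ_{\boldsymbol y}\,\nu(d\boldsymbol y). \tag{2.1}
$$

Write $\bar u_{\boldsymbol y}(D)=\int_Du\,dQ_{\boldsymbol y}/Q_{\boldsymbol y}(D)$, and simply $\bar u_{\boldsymbol y}$ when $D$ is the whole half-plane.

In (1.2), substitute $b=\sigma v/v'$ and $a=\mu+\sigma t-bt'$. The weight $b^{-n-3}f((\boldsymbol X-a)/b)\,da\,db$ becomes a constant multiple of $Q_{\boldsymbol y}(dt',dv')$, and $(a-\mu)/\sigma=v(u-u')$ with $u'=t'/v'$. The set $C$ becomes

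$$
D=\Big\{(t',v')\ \Big|\ \frac{t'+c_0}{v'}<\frac{t+\lambda}{v},\quad 0<v'<\kappa v\Big\}, \tag{2.2}
$$

where $\lambda=(\mu-a_0)/\sigma\in(c_0,\infty]$ and $\kappa=\sigma/b_0\in(1,\infty]$. Since $D$ is a neighborhood of $(t,v)$, it has positive $Q_{\boldsymbol y}$-measure almost surely. Therefore

$$
\frac{\hat\mu^C-\mu}{\sigma}=v\{u-\bar u_{\boldsymbol y}(D)\},\qquad
R(\mu,\sigma;\hat\mu^C)=\iint\{u-\bar u_{\boldsymbol y}(D)\}^2dQ_{\boldsymbol y}\,\nu(d\boldsymbol y). \tag{2.3}
$$

In the same way,

$$
R_0=\iint(u-\bar u_{\boldsymbol y})^2dQ_{\boldsymbol y}\,\nu(d\boldsymbol y)\le E\big[(\max_iZ_i)^2\big]. \tag{2.4}
$$

Our standing assumption implies that $\int(1+u^2)\,dQ_{\boldsymbol y}<\infty$ for almost every $\boldsymbol y$. By (2.1) and (2.4), the assumption holds whenever $\boldsymbol Z$ is bounded.

In case [1] the sets $D$ are nested, so that a maximal inequality applies. The next lemma is a form of a known martingale fact: the mean squared distance between the terminal value and the maximum is at most the terminal variance. For this circle of ideas see Azéma and Yor (1979), Dubins, Gilat and Meilijson (2009) and Acciaio et al. (2013). We include a direct proof.

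**Lemma 2.1.** *Let $E[U^2]<\infty$, and let $W$ have a continuous distribution. Put $H(w)=E[U\mid W<w]$ whenever $P(W<w)>0$. Then*

$$
E[\{U-H(W)\}^2]=\operatorname{Var}(U),\qquad E\Big[\sup_{w\ge W}\{U-H(w)\}^2\Big]\le2\operatorname{Var}(U).
$$

**Proof.** After centering $U$ and applying the probability integral transformation to $W$, we may suppose that $E[U]=0$ and that $W$ is uniform on $(0,1)$. With $g(s)=E[U\mid W=s]$, we have $sH(s)=\int_0^sg$ and $H(1)=0$. Put

$$
H^+(s)=\max_{s\le r\le1}H(r),\qquad H^-(s)=\min_{s\le r\le1}H(r).
$$

Let $G$ be any of $H,H^+,H^-$. It is locally absolutely continuous on $(0,1]$, vanishes at $1$, and is locally constant where $G\ne H$. Hence $G'(G-H)=0$ almost everywhere, and

$$
\frac{d}{ds}\{s(G^2-2GH)\}=G^2-2Gg.
$$

Integration over $(\varepsilon,1)$ gives

$$
E\big[\{(U-G(W))^2-U^2\}I(W>\varepsilon)\big]
=\varepsilon\{2G(\varepsilon)H(\varepsilon)-G(\varepsilon)^2\}
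\le\varepsilon H(\varepsilon)^2,
$$

with equality if $G=H$. Since $\varepsilon H(\varepsilon)^2\le\int_0^\varepsilon g^2\to0$, we obtain $E[(U-G(W))^2]\le E[U^2]$, with equality if $G=H$. Finally, the supremum in the lemma is at most $\{U-H^+(W)\}^2+\{U-H^-(W)\}^2$. ∎

**Theorem 2.1.** *In case [1], for every $n\ge2$ and every $f$ satisfying the standing assumption,*

$$
R(\mu,\sigma;\hat\mu^C)\le2R_0\qquad\text{for all }(\mu,\sigma)\in C.
$$

**Proof.** Fix $\boldsymbol y$ with $0<\int(1+u^2)\,dQ_{\boldsymbol y}<\infty$, and normalize $Q_{\boldsymbol y}$ to a probability measure. Take $U=u$. Take $W=(t+c_0)/v$ if $b_0=0$, and $W=v$ if $a_0=-\infty$. In both cases $W$ has a continuous distribution. By (2.2), $\bar u_{\boldsymbol y}(D)=H(w)$, where $w=(t+\lambda)/v$ or $w=\kappa v$, respectively. As $w\ge W$, Lemma 2.1 yields

$$
\int\{u-\bar u_{\boldsymbol y}(D)\}^2dQ_{\boldsymbol y}\le2\int(u-\bar u_{\boldsymbol y})^2dQ_{\boldsymbol y}.
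$$

Integrate with respect to $\nu$, and use (2.3) and (2.4). ∎

### 2.2. Sharpness of the upper bound

The proof above allows the truncation point to be chosen in the worst way for each sample, whereas the statistical problem has only the single parameter $\lambda$. Nevertheless nothing is lost, because the shift $\lambda/v$ in (2.2) depends on the sample range. We construct a population with two very different scales. Samples on the small scale do not feel the restriction, and samples on the large scale behave as if the parameter were on the boundary. Each kind contributes about $R_0$ to the risk.

**Theorem 2.2.** *Let $a_0>-\infty$, $b_0=0$, $c_0\ge0$ and $n\ge3$. For every $\gamma<2$ there is a bounded, compactly supported density $p$ such that, for $f(\boldsymbol z)=\prod_ip(z_i)$,*

$$
R(\mu,\sigma;\hat\mu^C)>\gamma R_0\qquad\text{at some }(\mu,\sigma)\in C.
$$

*For $n=2$, the same holds for every $\gamma<5/3$.*

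**Proof.** Let $p_0$ be a bounded density on $[-1,0]$, to be chosen in Step 4. Put

$$
\alpha_j(\boldsymbol y)=\iint v^{n-2+j}\prod_ip_0(t+vy_i)\,dt\,dv,\qquad
\beta=\int\frac{\alpha_1^2}{\alpha_2}\,d\nu,
$$

with $0/0=0$. The functions $\alpha_j$ are bounded, and $\alpha_2\le\alpha_1\le\alpha_0$. Steps 1–3 prove the assertion for every $\gamma<1+\beta$.

*Step 1: the population.* Take $M>1$, $L>1$, $A>L+c_0$ and a large $K$. Define

$$
p(z)=(1-\varepsilon)p_0(z+A)+\frac{\varepsilon}{K}I(-2K<z<-K),\qquad \varepsilon=(M/K^2)^{1/n}.
$$

We evaluate the risk at $\lambda=A+2$, and let $K$, $A$, $L$, $M$ tend to infinity in this order. By (2.4),

$$
R_0\le(A+1)^2+4M. \tag{2.5}
$$

Split $Q_{\boldsymbol y}=Q^0_{\boldsymbol y}+Q^1+Q^2_{\boldsymbol y}$ according as all observations come from the first component of $p$, all come from the second, or both components occur. These parts have the following properties.

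(i) The mass of $Q^0_{\boldsymbol y}$ is $(1-\varepsilon)^n\alpha_2$, and
$$
(1-\varepsilon)^nA\alpha_1\le\int(-u)\,dQ^0_{\boldsymbol y}\le(A+1)\alpha_1.
$$
On its support $v\le1$ and $t\le-A$, so that $(t+c_0)/v<-L$.

(ii) In the variables $(t/K,v/K)$, the measure $Q^1$ is $M$ times the fixed measure $v^ndt\,dv$ on $\{v>0,\ v-2<t<-1\}$. Let $\Gamma$ be the distribution function of $u$ under this fixed measure. It is continuous, positive and bounded, its mass lies in $(-\infty,-1)$, and $\int|u|\,d\Gamma<\infty$.

(iii) On the support of $Q^2_{\boldsymbol y}$ we have $-A-1\le t\le-A$ and $v\ge K-A-1$. For large $K$, both $|u|$ and $|t+c_0|/v$ are therefore less than $1/2$.

*Step 2: samples from the first component.* This event has probability $(1-\varepsilon)^n\to1$. On it $t+\lambda>0$, while $t'+c_0<0$ on the whole support of $Q_{\boldsymbol y}$. Thus $\bar u_{\boldsymbol y}(D)=\bar u_{\boldsymbol y}$. By (i)–(iii),

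$$
|\bar u_{\boldsymbol y}|\le\frac{(A+1)\alpha_1+M\int|u|\,d\Gamma}{M\Gamma(-1)}+\frac12\le d\Big(\frac AM+1\Big),
$$

where $d$ depends only on $n$ and $p_0$. The error in (2.3) satisfies $|t-v\bar u_{\boldsymbol y}|\ge A-d(A/M+1)$. Hence the contribution of these samples to the risk, divided by $A^2$, has iterated lower limit at least $1$.

*Step 3: samples from the second component.* Fix $\boldsymbol y$ and $(t/K,v/K)$ with $-L<u<-1$. As $K\to\infty$, the truncation point $(t+\lambda)/v$ tends to $u$. By (i) and (iii), $D$ eventually contains the support of $Q^0_{\boldsymbol y}$ and is disjoint from that of $Q^2_{\boldsymbol y}$. In the rescaled variables of (ii), its indicator tends to $I(u'<u)$ almost everywhere. Consequently

$$
Q_{\boldsymbol y}(D)\to\alpha_2+M\Gamma(u),\qquad
\liminf_{K\to\infty}\int_D(u-u')\,dQ_{\boldsymbol y}\ge A\alpha_1-L\alpha_2\ge(A-L)\alpha_1.
$$

By (2.3) and Fatou's lemma, the lower limit as $K\to\infty$ of the contribution of these samples is at least

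$$
(A-L)^2\int\!\!\int_{-L}^{-1}\frac{\alpha_1^2\,M\,d\Gamma(u)}{\{\alpha_2+M\Gamma(u)\}^2}\,d\nu
=(A-L)^2\int\Big\{\frac{\alpha_1^2}{\alpha_2+M\Gamma(-L)}-\frac{\alpha_1^2}{\alpha_2+M\Gamma(-1)}\Big\}d\nu.
$$

Divide by $A^2$ and let $A$, $L$, $M$ tend to infinity in turn. By monotone convergence, the limit is $\beta$. Together with Step 2 and (2.5), this shows that the iterated lower limit of $R(\mu,\sigma;\hat\mu^C)/R_0$ is at least $1+\beta$.

*Step 4: the choice of $p_0$.* Let $V$ and $\boldsymbol Y$ be the range and the configuration of a sample from $p_0$. For any bounded function $k$,

$$
E[\{1-k(\boldsymbol Y)V\}^2]=\int(\alpha_0-2k\alpha_1+k^2\alpha_2)\,d\nu\ge1-\beta. \tag{2.6}
$$

If $n=2$, take $p_0$ uniform and $k=2$. Then $E[V]=1/3$ and $E[V^2]=1/6$, so that $\beta\ge2/3$.

If $n\ge3$, we make the configuration nearly determine the range. Choose $N\ge n$ algebraically independent points in $(-1,0)$. Different increasing triples $x<x'<x''$ of these points have different ratios $(x'-x)/(x''-x)$. It follows that the finitely many vectors $\boldsymbol x$ formed from $n$ distinct chosen points have different configurations. Take disjoint neighborhoods of these configurations, in each of which the coordinates stay a fixed positive distance apart. Put $k=1/v(\boldsymbol x)$ on the neighborhood belonging to $\boldsymbol x$, and $k=0$ outside all the neighborhoods.

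Let $p_0$ be uniform on the union of the intervals of length $h$ centered at the $N$ points, and let $h\to0$. If the observations fall in $n$ different intervals, then $k(\boldsymbol Y)V\to1$ uniformly. If they occupy at least two but fewer than $n$ intervals, two coordinates of $\boldsymbol Y$ differ by $O(h)$, and eventually $k(\boldsymbol Y)=0$. If they occupy one interval, then $V\le h$. Thus the left side of (2.6) tends to the probability that two observations share an interval, which is at most $n^2/N$. Hence $\beta$ can be made arbitrarily close to $1$. ∎

### 2.3. Unbounded risk under two restrictions

In case [2] the sets (2.2) are no longer nested, and no analogue of Theorem 2.1 holds.

**Theorem 2.3.** *Let $a_0>-\infty$, $b_0>0$, $c_0\ge0$ and $n\ge2$. There is a compactly supported density $p$ such that, for $f(\boldsymbol z)=\prod_ip(z_i)$, we have $R_0<\infty$ but*

$$
R(\mu,\sigma;\hat\mu^C)\to\infty\qquad\text{as }(\mu,\sigma)\to(a_0+c_0b_0,\ b_0)\text{ in }C.
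$$

**Proof.** Put $\delta_0=1$ and, for $j\ge1$,

$$
\eta_j=4^{-nj},\qquad\varepsilon_j=\eta_j^2\delta_{j-1},\qquad\delta_j=\eta_j\varepsilon_j.
$$

Then $\varepsilon_{j+1}<\delta_j\le\varepsilon_j/16$ and $\varepsilon_j^3\le\varepsilon_j^3/\delta_{j-1}=\delta_j^2$. Let $Z_i+c_0$ have the density

$$
\tilde p(z)=\sum_{j\ge1}2^{-j-1}\Big\{\frac{I(1<z<1+\varepsilon_j)}{\varepsilon_j}+\frac{I(-1-\delta_j<z<-1)}{\delta_j}\Big\}.
$$

Its support is compact, so $R_0<\infty$. Moreover,

$$
\tilde p(z)\le1/\varepsilon_j\ \text{ for }z\ge1+\varepsilon_{j+1},\qquad
\tilde p(z)\le1/\delta_{j-1}\ \text{ for }z\le-1-\delta_j. \tag{2.7}
$$

We first bound the expected squared error in (2.3) at the corner, where $\lambda=c_0$ and $\kappa=1$. With $s=t+c_0$ and $s'=t'+c_0$, the set (2.2) is then

$$
D=\{(t',v')\mid s'/v'<s/v,\ 0<v'<v\}.
$$

Fix $j$ and put $\pi_j=2^{-(j+1)n}$. The law of $\boldsymbol Z$ is at least $\pi_jP_j$, where $P_j$ makes the $Z_i+c_0$ independent and uniform on $(1,1+\varepsilon_j)$. Under $P_j$, the configuration is independent of $(t,v)$ and has law $\nu/\{n(n-1)\}$. Also $P_j(v>\varepsilon_j/2)\ge1/4$. Fix $(t,v)$ with

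$$
1<s<1+\varepsilon_j,\qquad\varepsilon_j/2<v<\varepsilon_j. \tag{2.8}
$$

We estimate the numerator and the denominator of $u-\bar u_{\boldsymbol y}(D)=\int_D(u-u')\,dQ_{\boldsymbol y}/Q_{\boldsymbol y}(D)$.

*The numerator.* Everywhere on $D$,

$$
u-u'=\Big(\frac sv-\frac{s'}{v'}\Big)+c_0\Big(\frac1{v'}-\frac1v\Big)>0.
$$

The set $D$ contains the triangle $\{v'>0,\ v'-1-\delta_j<s'<-1\}$. On this triangle $u-u'>1/v'$, and the density of $Q_{\boldsymbol y}$ is at least $\pi_j\delta_j^{-n}(v')^n$. Hence, for every $\boldsymbol y$,

$$
\int_D(u-u')\,dQ_{\boldsymbol y}\ge\pi_j\delta_j^{-n}\int_0^{\delta_j}r^{n-1}(\delta_j-r)\,dr=\frac{\pi_j\delta_j}{n(n+1)}. \tag{2.9}
$$

*The denominator.* By (2.1), $\int Q_{\boldsymbol y}(D)\,d\nu=E[(v')^2I((t',v')\in D)]$, where $s'$ and $v'$ are the maximum and the range of a new sample from $\tilde p$. On $D$ we have $v'<\varepsilon_j$, so all observations of this sample have the same sign.

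Suppose that they are positive. Then $s'>1$, and (2.8) gives $v/(1+\varepsilon_j)<v'<v$. The largest observation thus exceeds $1+\varepsilon_j/4$ and lies in an interval of length at most $\varepsilon_j^2$ determined by the smallest one. By (2.7) and a union bound over ordered pairs of observations, this has probability at most $n^2\varepsilon_j$. The contribution to the expectation is at most $n^2\varepsilon_j^3\le n^2\delta_j^2$.

Suppose that they are negative. Samples with $v'\le\delta_j$ contribute at most $\delta_j^2$. If $\delta_j<v'<\varepsilon_j$, the smallest observation lies below $-1-\delta_j$, in an interval of length $\varepsilon_j$ determined by the largest one. By (2.7), the contribution is at most $n^2\varepsilon_j^3/\delta_{j-1}=n^2\delta_j^2$. Altogether,

$$
\int Q_{\boldsymbol y}(D)\,\nu(d\boldsymbol y)\le(2n^2+1)\delta_j^2. \tag{2.10}
$$

Use (2.9), and apply Jensen's inequality to $Q_{\boldsymbol y}(D)^{-2}$ with (2.10). The samples satisfying (2.8) contribute to the risk at the corner at least

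$$
\frac{\pi_j}{4}\Big(\frac{\varepsilon_j}{2}\Big)^2\Big\{\frac{\pi_j\delta_j}{n(n+1)}\Big\}^2\Big\{\frac{n(n-1)}{(2n^2+1)\delta_j^2}\Big\}^2
=d_n\,2^{-3nj}\eta_j^{-2}=d_n\,2^{nj},
$$

where $d_n>0$ depends only on $n$.

Now let $(\lambda,\kappa)\to(c_0,1)$ from within $C$. The indicator of (2.2) converges to that of the corner set outside two lines, which are $Q_{\boldsymbol y}$-null. Under (2.8) the corner set has positive measure, so the error in (2.3) converges to its value at the corner for almost every $\boldsymbol y$. By Fatou's lemma, the lower limit of the risk is at least $d_n2^{nj}$. Since $j$ is arbitrary, the theorem follows. ∎

Theorems 2.1–2.3 prove (1.3). In the family of Theorem 2.3, the truncated estimator $\max\{\hat\mu^U,a_0+c_0b_0\}$ still has risk at most $R_0$, by Proposition 3.1 of Kubokawa (2004).

## 3. Estimation in the Normal Distribution

### 3.1. A class of minimax estimators

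Let $X_1,\dots,X_n$ be a random sample from $\mathcal N(\mu,\sigma^2)$, and let $a_0>-\infty$. Put $X=\sqrt n(\bar X-a_0)$, $S=\sum_i(X_i-\bar X)^2$, $\theta=\sqrt n(\mu-a_0)$, $m=n-1$ and $c=\sqrt n\,c_0$. Then $X\sim\mathcal N(\theta,\sigma^2)$ and $S\sim\sigma^2\chi^2_m$ are independent, and (1.1) becomes

$$
\theta>c\sigma,\qquad\sigma>b_0. \tag{3.1}
$$

We use the equivalent loss $(\hat\theta-\theta)^2/\sigma^2$, for which the minimax risk is $1$.

Write $\varphi$ and $\Phi$ for the standard normal density and distribution function, and put $g=\varphi/\Phi$. Under a prior which is uniform in $\theta$ on (3.1), the posterior mean of $\theta$ given $\sigma$ is

$$
d_\sigma(X)=X+\sigma g(X/\sigma-c). \tag{3.2}
$$

The estimator $\hat\theta^C$ corresponding to (1.2) is the average of (3.2) with weight $\sigma^{-m-3}e^{-S/(2\sigma^2)}\Phi(X/\sigma-c)\,d\sigma$ on $\sigma>b_0$. For $b_0=0$, the substitution $r=\sqrt S/\sigma$ gives $\hat\theta^C=X-\sqrt S\,\psi_c(X/\sqrt S)$, where

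$$
\psi_\xi(w)=-\int_0^\infty r^me^{-r^2/2}\varphi(rw-\xi)\,dr\Big/\int_0^\infty r^{m+1}e^{-r^2/2}\Phi(rw-\xi)\,dr. \tag{3.3}
$$

This function is again a truncated mean. Put

$$
\xi=\theta/\sigma,\qquad V=\sqrt S/\sigma,\qquad W=X/\sqrt S,\qquad U=(X-\theta)/\sqrt S=W-\xi/V,
$$

and define a probability measure $P^*_\xi$ by $E^*_\xi[h]=E[V^2h]/m$. Under $P^*_\xi$, the density of $(W,V)$ is proportional to $r^{m+2}e^{-r^2/2}\varphi(rw-\xi)$. Integration in $w$ shows that

$$
\psi_\xi(w)=E^*_\xi[U\mid W<w],\qquad E^*_\xi[U]=0. \tag{3.4}
$$

The main step in Theorem 3.2 of Kubokawa (2004) is the inequality $\psi_\xi\le\psi_0$ for $\xi>0$, proved there with a series expansion. Jafari Jozani et al. (2014) obtained it by differentiating in $\xi$ and counting sign changes. We also differentiate, and obtain full monotonicity in both variables.

**Lemma 3.1.** *For $m\ge1$, the function $\psi_\xi(w)$ is strictly increasing in $w$, strictly decreasing in $\xi$, and tends to $0$ as $w\to\infty$.*

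**Proof.** Let $I_k(a)=\int_0^\infty\rho^ke^{a\rho-\rho^2/2}d\rho$ and $q_k=I_{k-1}/I_k$. For $0\le j<k$, the ratio $I_j/I_k$ is the mean of $\rho^{j-k}$ under the density proportional to $\rho^ke^{a\rho-\rho^2/2}$. Its derivative is the covariance of $\rho^{j-k}$ and $\rho$, which is negative. For $k\ge2$, integration by parts gives $1-aq_k(a)=(k-1)I_{k-2}(a)/I_k(a)$. Thus, for all real $a$,

$$
q_k'(a)<0,\qquad aq_k(a)<1,\qquad\{aq_k(a)\}'>0. \tag{3.5}
$$

Put $\omega=\sqrt{1+w^2}$ and $a=\xi w/\omega$. The substitution $\rho=\omega r$ yields $E^*_\xi[U\mid W=w]=w-\xi\omega q_{m+2}(a)$. By (3.5), its derivative in $w$ is

$$
1-aq_{m+2}(a)-\frac{\xi^2}{\omega^2}q_{m+2}'(a)>0.
$$

The two assertions about $w$ now follow from (3.4).

Next fix $w$, and put $J_k(\xi)=\int_0^\infty r^ke^{-r^2/2}\varphi(rw-\xi)\,dr$. Then $J_m(\xi)\to0$ as $\xi\to\infty$, and

$$
J_m'(\xi)=wJ_{m+1}(\xi)-\xi J_m(\xi)=\ell(\xi)J_{m+1}(\xi),\qquad
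\ell(\xi)=w-\xi\omega q_{m+1}(\xi w/\omega).
$$

Hence (3.3) can be written as

$$
\psi_\xi(w)=\int_\xi^\infty\ell(x)J_{m+1}(x)\,dx\Big/\int_\xi^\infty J_{m+1}(x)\,dx.
$$

By (3.5), $\ell'(\xi)=-\omega\{aq_{m+1}(a)\}'<0$. The average of a strictly decreasing function over $(\xi,\infty)$, taken with a fixed positive weight, is strictly decreasing in $\xi$. ∎

**Theorem 3.1.** *Let $m\ge1$, $c\ge0$ and $b_0\ge0$. Suppose that $\psi$ is locally absolutely continuous and that*

(a) *$\psi$ is nondecreasing,*

(b) *$\psi(w)\to0$ as $w\to\infty$,*

(c) *$\psi\ge\psi_c$.*

*Then $\hat\theta_\psi=X-\sqrt S\,\psi(X/\sqrt S)$ is minimax on (3.1). In particular, if $b_0=0$, then $\hat\theta^C$ is minimax, and its risk is less than $1$ at every point of (3.1).*

**Proof.** We use the integral expression of risk difference of Kubokawa (1994, 2004). Let $\xi>c$. Lemma 3.1 and the assumptions give $\psi_\xi<\psi_c\le\psi\le0$. By (3.4) and Lemma 2.1, $\psi_\xi(W)$ is square integrable under $P^*_\xi$, and hence so is $\psi(W)$. This justifies Fubini's theorem in the following computation:

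$$
\begin{aligned}
1-R(\theta,\sigma;\hat\theta_\psi)
&=mE^*_\xi\big[U^2-\{U-\psi(W)\}^2\big]\\
&=2mE^*_\xi\Big[\int_W^\infty\{\psi(w)-U\}\psi'(w)\,dw\Big]\\
&=2m\int_{-\infty}^\infty\psi'(w)\{\psi(w)-\psi_\xi(w)\}P^*_\xi(W<w)\,dw.
\end{aligned}
$$

The last integral is nonnegative, and it is positive unless $\psi$ is constant. By Lemma 3.1, $\psi_c$ is nonconstant and satisfies (a)–(c). ∎

For $c=b_0=0$, this is Theorem 3.2 of Kubokawa (2004).

### 3.2. Non-minimaxity under two restrictions

The estimators of Theorem 3.1 make no use of $b_0$. If the bound on $\sigma$ is built into the prior, minimaxity is lost, and changing the prior on $\sigma$ does not restore it. The proof uses a comparison at the boundary, as in Remark 5 of Jafari Jozani et al. (2014). The effect of overstating a fixed variance was studied by Maruyama and Iwasaki (2005).

**Theorem 3.2.** *Let $m\ge1$, $c\ge0$ and $b_0>0$. Let $\pi$ be a nonzero measure on $(b_0,\infty)$ for which the generalized Bayes estimator $\hat\theta^\pi$ against $d\theta\,\pi(d\sigma)$ on (3.1) exists. Then $\hat\theta^\pi$ is not minimax. In particular, $\hat\theta^C$ is not minimax.*

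**Proof.** The estimator $\hat\theta^\pi$ is a weighted average of $d_\sigma(X)$ over $\sigma>b_0$. Put $z=X/\sigma-c$, and let $T$ have the distribution $\mathcal N(z,1)$ conditioned to be positive. Then $E[T]=z+g(z)$ and $E[T^2]=1+z\{z+g(z)\}$. Since $g'(z)=-g(z)\{z+g(z)\}$,

$$
\frac{\partial}{\partial\sigma}d_\sigma(X)=g(z)\big[1+(z+c)\{z+g(z)\}\big]=g(z)\big(E[T^2]+cE[T]\big)>0.
$$

It follows that $\hat\theta^\pi>d_{b_0}(X)>cb_0$.

At the corner $(\theta,\sigma)=(cb_0,b_0)$, the variable $Z=X/b_0-c$ is standard normal, and

$$
\frac{\hat\theta^\pi-\theta}{\sigma}>Z+g(Z)>0.
$$

The identity in Lemma 2.1, with $U=W=Z$, gives $E[\{Z+g(Z)\}^2]=1$. The risk at the corner therefore exceeds $1$. The density of $(X,S)$ is continuous in $(\theta,\sigma)$, so the risk is lower semicontinuous by Fatou's lemma. Hence it exceeds $1$ at all points of (3.1) sufficiently near the corner. ∎

By Theorems 3.1 and 3.2, for normal samples with $n\ge2$, $a_0>-\infty$ and any $c_0\ge0$, the estimator $\hat\mu^C$ is minimax if and only if $b_0=0$.
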